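\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pos}{\mathrm{P}}
\newcommand{\Pnn}{\mathrm{Pnn}}
\newcommand{\Nnn}{\mathrm{Nnn}}
\newcommand{\DG}{\mathrm{DG}}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of the\\ Infinitary Splitting Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting theorem of Harrison and Lifschitz describes the stable models of
a conjunction of two infinitary formulas in terms of the stable models of the
conjuncts, taken with disjoint sets of intensional atoms. It assumes that no
strictly positive atom of one conjunct is intensional for the other, and that
no walk in the dependency graph visits both sets infinitely often. This note
gives a short, self-contained proof. The proof rests on one lemma, which
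explains how two arbitrary interpretations can disagree on a reduct. The same
argument yields the infinitary splitting lemma and, under the corresponding
assumptions, splitting into infinitely many parts.
\end{abstract}

\section{Introduction}

Splitting was introduced by \citet{lif94} as a way to find the stable models
of a program in two stages, first for its bottom part and then for the rest.
In the symmetric version due to \citet{oik08}, each part may use the output of
the other, provided that no positive recursion passes through both.
\citet{fer09} proved a theorem of this kind for first-order sentences. Later,
\citet{bab12} used their splitting lemma to let the parts overlap, and
\citet{fan23} refined the dependency graph by taking arguments and context
into account.

For the infinitary propositional formulas of \citet{tru12}, symmetric
splitting was established by \citet{har16}. They discovered that in this
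setting a condition on cycles is too weak, and that infinite walks have to be
restricted. Their proof adapts that of \citet{fer09}. After a basic fact about
reducts, it establishes four preservation properties by three separate
inductions: one property for strictly positive atoms, one each for positive
and negative nonnegated atoms, and one for the dependency graph. A lemma on
graphs and an alternative characterization of stability then lead to a
splitting lemma for a single formula. One more lemma converts that result into
the theorem on conjunctions.

Each of the four preservation properties compares an interpretation with one
of its subsets. In this note, we show that the argument becomes simpler if the
two interpretations are allowed to be unrelated. We ask why one of them
satisfies a reduct when the other does not, and answer by exhibiting a pair of
atoms. The induction hypothesis can then be used with the two interpretations
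interchanged, and also with the first replaced by the interpretation that
defines the reduct. These two substitutions do the work of the separate
preservation properties. The resulting lemma shows that stability forces walks
leading out of the set of intensional atoms, and the theorem is obtained by
joining such walks end to end. We prove it exactly as stated by Harrison and
Lifschitz, using nothing but the definitions.

\section{Review: Reducts and $\A$-stable Models}

The definitions in this section are due to \citet{tru12}, who generalized the
reduct of \citet{fer05}, and to \citet{har16}.

Fix a set $\sigma$ of atoms. {\it Formulas} are built from atoms by forming
implications $G\to H$, conjunctions $\HH^\land$ and disjunctions $\HH^\lor$,
where $\HH$ is a set of formulas of bounded rank. The {\it rank} of a formula
is the least nonnegative integer exceeding the ranks of its immediate
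constituents. We write $F\land G$ for $\{F,G\}^\land$ and $\bot$ for
$\emptyset^\lor$. An {\it interpretation} is a subset of $\sigma$, thought of
as the set of true atoms, and $\models$ is classical satisfaction.

The {\it reduct} $F^I$ is obtained from a formula $F$ and an interpretation
$I$ by these clauses:
\begin{itemize}
\item an atom or an implication that is false in $I$ has the reduct $\bot$;
\item an atom that is true in $I$ is its own reduct;
\item an implication $G\to H$ that is true in $I$ has the reduct $G^I\to H^I$;
\item the reduct of a conjunction or a disjunction is formed term by term.
\end{itemize}
Let $\A$ be a set of atoms, called {\it intensional}. We write $J\leq_\A I$
when $J\subseteq I$ and $I\setminus J\subseteq\A$. We say that $I$ is an
{\it $\A$-stable model} of $F$ if $I\models F^I$ and no other $J\leq_\A I$
satisfies $F^I$. The usual stable models are the $\sigma$-stable ones.

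The following property of reducts is well known. We include its proof for
completeness.

\begin{lemma}\label{lem:reduct}
If some interpretation satisfies $F^I$ then $I\models F$. If $I\models F$ then
$I\models F^I$.
\end{lemma}

\begin{proof}
Use induction on the rank. Both claims hold for atoms, and both pass from the
members of $\HH$ to $\HH^\land$ and $\HH^\lor$. For $G\to H$, the first claim
holds because the reduct of a false implication is $\bot$. For the second, let
$I$ satisfy $G\to H$ and $G^I$. Then $I\models G$, so that $I\models H$, so
that $I\models H^I$.
\end{proof}

\section{Review: Infinitary Splitting Theorem}

The sets $\Pos(F)$, $\Pnn(F)$, $\Nnn(F)$ of {\it strictly positive},
{\it positive nonnegated} and {\it negative nonnegated} atoms of $F$, and the
set of {\it rules} of $F$, are given by the following recursion.
\begin{itemize}
\item An atom $p$ has no rules, $\Pos(p)=\Pnn(p)=\{p\}$, and
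$\Nnn(p)=\emptyset$.
\item For $\HH^\land$ and $\HH^\lor$, each of the four sets is the union of
the corresponding sets for the members of $\HH$.
\item If $F$ is $G\to H$ then its rules are $F$ itself and the rules of $H$,
and $\Pos(F)=\Pos(H)$. When $H$ is $\bot$, both $\Pnn(F)$ and $\Nnn(F)$ are
empty. For any other $H$,
\begin{equation}\label{eq:signs}
\Pnn(F)=\Nnn(G)\cup\Pnn(H),\qquad \Nnn(F)=\Pnn(G)\cup\Nnn(H).
\end{equation}
\end{itemize}
We say that $p$ {\it depends on $q$ in $F$} if $F$ has a rule $G\to H$ with
$p\in\Pos(H)$ and $q\in\Pnn(G)$. The {\it dependency graph} $\DG_\A[F]$ has
the vertex set $\A$, and its edges lead from each vertex to the vertices on
which it depends in $F$. A partition $\{\A_1,\A_2\}$ of the vertices of a
graph, with empty parts allowed, is {\it infinitely separable} if no infinite
directed walk visits both parts infinitely often.

\medskip
\noindent{\it Infinitary Splitting Theorem} \citep{har16}
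\newline\noindent
Let $F$ and $G$ be formulas, and let $\{\A_1,\A_2\}$ be a partition of a set
$\A$ of atoms that is infinitely separable on $\DG_\A[F\land G]$. Assume that
\begin{equation}\label{eq:heads}
\Pos(F)\cap\A_2=\emptyset \quad\text{and}\quad \Pos(G)\cap\A_1=\emptyset.
\end{equation}
Then the $\A$-stable models of $F\land G$ are exactly the interpretations that
are $\A_1$-stable models of $F$ and $\A_2$-stable models of $G$.

\medskip
\noindent{\it Example}
\newline\noindent
Let $\A_1=\{p_0,p_1,\dots\}$, $\A_2=\{q_0,q_1,\dots\}$ and
$\sigma=\A_1\cup\A_2$. Take $F$ and $G$ to be
$$
p_0\land\bigwedge_{n\geq 0}(q_n\to p_{n+1})
\qquad\text{and}\qquad
\bigwedge_{n\geq 0}(p_n\to q_n).
$$
The dependency graph is
$p_0\leftarrow q_0\leftarrow p_1\leftarrow q_1\leftarrow\cdots$, and it has no
infinite walks. The interpretation $\sigma$ is an $\A_1$-stable model of $F$
and an $\A_2$-stable model of $G$. By the theorem, it is a stable model of
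$F\land G$.

\section{Witness Lemma}

No inclusions between $I$, $J$ and $K$ are assumed in the next statement.

\medskip
\noindent{\it Witness Lemma}
\newline\noindent
Let $F$ be a formula, and let $I$, $J$, $K$ be interpretations such that
$J\models F^I$ and $K\not\models F^I$. Then there exist an atom
$p\in\Pos(F)\cap(I\setminus K)$ and an atom $q$ such that
\begin{enumerate}
\item[(a)] $q\in\Pnn(F)\cap(J\setminus K)$, or
\item[(b)] $q\in\Nnn(F)\cap(K\setminus J)$, and $p$ depends on $q$ in $F$.
\end{enumerate}

With $I$ fixed, we call such a pair $(p,q)$ a {\it witness} for $(F,J,K)$.
Informally, the passage from $J$ to $K$ falsifies the reduct either by
dropping an atom that was needed, or by adding an atom that triggers a rule.

\medskip
\noindent{\it Example (continued)}
\newline\noindent
Let $I=\sigma$ and $J=\{p_0\}$, so that $J\models F^I$. For $K=\emptyset$, the
pair $(p_0,p_0)$ is a witness of type (a). For $K=\{p_0,q_0\}$, the pair
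$(p_1,q_0)$ is a witness of type~(b).

\begin{proof}[Proof of the Witness Lemma]
Fix $I$, and use induction on the rank of $F$, for all $J$ and $K$ at once.

If $F$ is an atom then it belongs to $I$ and $J$ but not to $K$, and $(F,F)$
is a witness of type (a).

If $F$ is $\HH^\land$ or $\HH^\lor$ then $J\models H^I$ and $K\not\models H^I$
for some $H\in\HH$: in a conjunction choose a term whose reduct is false in
$K$, and in a disjunction choose a term whose reduct is true in $J$. A witness
for $(H,J,K)$ is also a witness for $(F,J,K)$.

Let $F$ be $G\to H$. Since $J\models F^I$, we know that $I\models F$ and that
$F^I$ is $G^I\to H^I$. Thus $K\models G^I$ and $K\not\models H^I$. Using
Lemma~\ref{lem:reduct}, we get in turn $I\models G$, $I\models H$ and
$I\models H^I$. In particular $H$ is not $\bot$, so that \eqref{eq:signs}
applies. If $J\models H^I$ then a witness for $(H,J,K)$ is also a witness for
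$(F,J,K)$. Otherwise $J\not\models G^I$, and the induction hypothesis allows
us to take
\begin{center}
$p$ from a witness for $(H,I,K)$ \quad and \quad
$q$ from a witness for $(G,K,J)$.
\end{center}
Then $p\in I\setminus K$ and $p\in\Pos(H)=\Pos(F)$. As for $q$, either
$q\in\Nnn(G)\cap(J\setminus K)$, which gives (a), or
$q\in\Pnn(G)\cap(K\setminus J)$, which gives (b) because $G\to H$ is a rule
of $F$.
\end{proof}

The preservation properties of \citet{har16} are the special cases in which
$J$ and $K$ are nested subsets of $I$. Their Lemma~2 corresponds to $J=I$,
Lemma~3(i) to $K\subseteq J$, and Lemmas~3(ii) and~4 to $J\subseteq K$. The
change of sign in the antecedent is the classical argument for the
monotonicity of positive occurrences, which they use as well. Tracking signs
is not an artifact of the proof: \citet{fan22} showed that splitting fails if
$\Pnn(G)$ is replaced by $\Pos(G)$ in the definition of dependency.

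\section{Proof of the Infinitary Splitting Theorem}\label{sec:proof}

Stability provides the walks that we need. Here every vertex counts as
reachable from itself.

\begin{lemma}\label{lem:exit}
Let $I$ be an $\A$-stable model of $F$, and let $X$ be a subset of $I$ such
that $I\setminus X\models F^I$. Then from every vertex of $\DG_X[F]$ some
vertex outside $\A$ is reachable.
\end{lemma}

\begin{proof}
Let $Y$ be the set of vertices for which this fails. Then $Y\subseteq\A$, and
no edge leads from $Y$ to $X\setminus Y$. A witness for
$(F,\,I\setminus X,\,I\setminus Y)$ cannot be of type~(a), since
$I\setminus X\subseteq I\setminus Y$. It cannot be of type (b) either, since
it would be an edge from $Y$ to $X\setminus Y$. By the Witness Lemma,
$I\setminus Y\models F^I$. As $I$ is $\A$-stable, $Y$ is empty.
\end{proof}

\begin{proof}[Proof of the Infinitary Splitting Theorem]
Either side of the equivalence implies that $I$ satisfies
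$(F\land G)^I=F^I\land G^I$, so that only minimality needs to be checked.

$\Rightarrow$: Let $I$ be an $\A$-stable model of $F\land G$, and let
$K\leq_{\A_1}I$ satisfy $F^I$. By \eqref{eq:heads}, $\Pos(G)$ is disjoint from
$I\setminus K$, so that $(G,I,K)$ has no witness. Hence $K$ satisfies $G^I$
too, and $K=I$. Thus $I$ is an $\A_1$-stable model of $F$. By symmetry, it is
an $\A_2$-stable model of $G$.

$\Leftarrow$: Let $I$ be an $\A_1$-stable model of $F$ and an $\A_2$-stable
model of $G$. Suppose that $I\setminus X\models F^I\land G^I$ for a non-empty
$X\subseteq I\cap\A$. Both $\DG_X[F]$ and $\DG_X[G]$ are subgraphs of
$\DG_\A[F\land G]$. By Lemma~\ref{lem:exit} applied to $F$ and $\A_1$, from
every atom of $X$ we can walk to $X\cap\A_2$. By the same lemma applied to $G$
and $\A_2$, from every atom of $X$ we can walk to $X\cap\A_1$. Start anywhere
in $X$ and do these two things alternately. Since $\A_1$ and $\A_2$ are
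disjoint, the result is an infinite walk visiting both infinitely often,
contrary to infinite separability.
\end{proof}

Two ideas in this section come from earlier work. Removing from a model a set
of atoms without outgoing edges is familiar from the theory of loop formulas
\citep{lin04,fer06}. An alternating walk is used by \citet{har16} in the proof
of their Lemma~5.

The infinitary splitting lemma of that paper needs no separate argument. It
asserts that if a partition $\{\A_1,\A_2\}$ of $\A$ is infinitely separable on
$\DG_\A[F]$ then a model of $F$ is $\A$-stable exactly when it is both
$\A_1$-stable and $\A_2$-stable. From left to right, this holds because
$J\leq_{\A_i}I$ implies $J\leq_\A I$. From right to left, it is part
$\Leftarrow$ above with $G=F$, since that part does not use \eqref{eq:heads}.

\section{Application: Infinitely Many Parts}

Lemma~\ref{lem:exit} does not mention a partition, so that the number of parts
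is immaterial. The condition on walks below is analogous to the one used for
finitely many parts by \citet{fan23}.

\medskip
\noindent{\it Theorem on Splitting a Family}
\newline\noindent
Let $F$ be the conjunction of a family $(F_\alpha)$ of formulas of bounded
rank, and let $\A$ be the union of a family $(\A_\alpha)$ of pairwise disjoint
sets of atoms with the same indices. Assume that
$\Pos(F_\beta)\cap\A_\alpha=\emptyset$ whenever $\alpha\neq\beta$, and that
every infinite walk in $\DG_\A[F]$ eventually stays in a single $\A_\alpha$.
Then $I$ is an $\A$-stable model of $F$ iff, for every $\alpha$, it is an
$\A_\alpha$-stable model of $F_\alpha$.

\begin{proof}
As before, either side implies $I\models F^I$.

$\Rightarrow$: Let $K\leq_{\A_\alpha}I$ satisfy $F_\alpha^I$. For
$\beta\neq\alpha$, the triple $(F_\beta,I,K)$ has no witness, so that
$K\models F_\beta^I$. Hence $K\models F^I$, and $K=I$.

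$\Leftarrow$: Suppose that $I\setminus X\models F^I$ for a non-empty
$X\subseteq I\cap\A$. Every atom of $X$ lies in some $\A_\alpha$, and
Lemma~\ref{lem:exit} applied to $F_\alpha$ and $\A_\alpha$ gives a walk from
it to an atom of $X$ in another part. Joining such walks, we get an infinite
walk in $\DG_\A[F]$ that changes parts infinitely often, which is impossible.
\end{proof}

\noindent{\it Example (continued)}
\newline\noindent
The formula $F\land G$ can be split all at once into the fact $p_0$ and the
individual implications. Each part has one intensional atom, namely its
strictly positive atom.

\section{Conclusion}

We derived the infinitary splitting theorem and the infinitary splitting lemma
from one statement about two interpretations that disagree on a reduct. Apart
from the standard Lemma~\ref{lem:reduct}, that statement is the only one
proved by induction on formulas. The proof also shows what each assumption of
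the theorem is for: the condition on strictly positive atoms lets us pass from
the conjunction to its parts, and infinite separability lets us pass back.

\begin{thebibliography}{99}

\bibitem[Babb and Lee(2012)]{bab12}
J.~Babb and J.~Lee. 2012.
Module theorem for the general theory of stable models.
{\it Theory and Practice of Logic Programming} 12. arXiv:1210.5222.

\bibitem[Fandinno and Lierler(2023)]{fan23}
J.~Fandinno and Y.~Lierler. 2023.
Splitting answer set programs with respect to intensionality statements.
In {\it Proceedings of AAAI}. Extended version: arXiv:2503.19762.

\bibitem[Fandinno and Lifschitz(2022)]{fan22}
J.~Fandinno and V.~Lifschitz. 2022.
Positive dependency graphs revisited. arXiv:2207.08579.

\bibitem[Ferraris(2005)]{fer05}
P.~Ferraris. 2005.
Answer sets for propositional theories.
In {\it Proceedings of LPNMR}, 119--131.

\bibitem[Ferraris et~al.(2006)]{fer06}
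P.~Ferraris, J.~Lee, and V.~Lifschitz. 2006.
A generalization of the Lin-Zhao theorem.
{\it Annals of Mathematics and Artificial Intelligence} 47, 79--101.

\bibitem[Ferraris et~al.(2009)]{fer09}
P.~Ferraris, J.~Lee, V.~Lifschitz, and R.~Palla. 2009.
Symmetric splitting in the general theory of stable models.
In {\it Proceedings of IJCAI}, 797--803.

\bibitem[Harrison and Lifschitz(2016)]{har16}
A.~Harrison and V.~Lifschitz. 2016.
Stable models for infinitary formulas with extensional atoms.
{\it Theory and Practice of Logic Programming} 16, 5--6, 771--786.
arXiv:1608.01603.

\bibitem[Lifschitz and Turner(1994)]{lif94}
V.~Lifschitz and H.~Turner. 1994.
Splitting a logic program.
In {\it Proceedings of ICLP}, 23--37.

\bibitem[Lin and Zhao(2004)]{lin04}
F.~Lin and Y.~Zhao. 2004.
ASSAT: Computing answer sets of a logic program by SAT solvers.
{\it Artificial Intelligence} 157, 115--137.

\bibitem[Oikarinen and Janhunen(2008)]{oik08}
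E.~Oikarinen and T.~Janhunen. 2008.
Achieving compositionality of the stable model semantics for Smodels programs.
{\it Theory and Practice of Logic Programming} 8, 5--6, 717--761.

\bibitem[Truszczynski(2012)]{tru12}
M.~Truszczynski. 2012.
Connecting first-order ASP and the logic FO(ID) through reducts.
In {\it Correct Reasoning: Essays on Logic-Based AI in Honour of Vladimir
Lifschitz}. Springer, 543--559.

\end{thebibliography}

\end{document}
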